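# Sharp Limits of Gradient Step-Size Adaptation for Continuous-Time Tracking of Markov Chains

Claude

*Autonomous unpublished manuscript*

*Abstract*—Yin, Zhang, Moore, and Liu proposed to tune the step size of a continuous-time least-mean-squares (LMS) algorithm by gradient descent while it tracks the $l$-state limit of a two-time-scale Markov chain. We determine how close the mean ordinary differential equation (ODE) of this scheme comes to the best constant step size. The regressors are bounded, stationary, persistently exciting, and independent of the chain. If the observation noise is bounded, as in their work, the ODE always runs to the upper truncation level. If the noise is white instead, the ODE can stop at a poor local minimum. The worst ratio of the excess mean-square error at an equilibrium to that at the best step size is then of exact order $(l^2\kappa)^{1/3}$, where $\kappa$ is the peak power of the regressor divided by the least eigenvalue of its correlation matrix. For the hidden Markov model, the worst ratio is asymptotic to $(l/2\pi)^{2/3}$. If the ODE starts from the largest admissible step size, the limiting ratio is at most $9/8$, and this constant is sharp.

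*Index Terms*—Adaptive step size, continuous-time Markov chain, LMS algorithm, lower bound, Nash inequality.

## I. INTRODUCTION

This paper studies how well an LMS algorithm can learn its own step size when the parameter is driven by a Markov chain. In [1], the states of the chain form $l$ groups, with fast motion inside the groups and slow motion between them. That work replaces the tracking problem by a limit problem driven by an $l$-state chain. It then adds a slower algorithm that moves the step size down the gradient of the mean-square residual, with the aim of selecting the best step size. Its analysis ends with a mean ODE for the step size. We ask what optimality guarantee can be added to that conclusion.

The adaptation scheme goes back to [2] and [3]. Its mean ODE was established in discrete time in [4], and the method was applied to interference suppression in [5]. These results, like the general theory of stochastic gradient search [6], lead to stationary points of a cost. They do not compare the cost there with its minimum. Error bounds for a prescribed step size, such as those in [7] and [8], do not settle the matter either, since a bound on a function does not locate its critical points. In forecasting, it is known that the related criterion for exponential smoothing need not be convex [9]. We know of no earlier bound on how much worse a stationary step size can be than the best one.

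We obtain three conclusions. First, with the bounded noise assumed in [1], the cost is strictly decreasing, so the ODE selects the upper truncation level whatever the signals are. A tradeoff appears in the cost when the noise is white, which is the model for fast sampling with independent errors. Second, for white noise, the worst equilibrium loses a factor of exact order $(l^2\kappa)^{1/3}$. The upper bound is uniform in the transition rates, the mixing rate of the regressor, and the noise level, and it needs no small-step approximation. For a constant regressor, we also find the asymptotic constant. Third, starting from the top of the admissible interval reduces the worst factor to exactly $9/8$.

Several tools are borrowed. The energy identity behind our spectral formula is a continuous-time relative of the one in [10]. The eigenvalues of an $l$-state generator are known to lie in a sector [11], and cycle decompositions are a known way to control nonreversible chains [12]. We use a pathwise form of the latter idea. One example builds on the observation of [13] that LMS with sinusoidal regressors acts as a time-invariant filter. The constant $2\pi$ comes from the sharp Nash inequality [14].

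Section II states the problem. Section III describes the cost and gives the first and third conclusions. Section IV gives the worst-case loss, and Section V constructs the examples behind the lower bounds. Section VI discusses the scope of the results, and an appendix contains the remaining proofs. A prime denotes transposition, $\partial$ denotes differentiation with respect to the step size, and $\mathbf i^2=-1$.

## II. ADAPTIVE STEP-SIZE TRACKING ALGORITHM

Let $\alpha(t)$ be the limit chain of [1], and let $h(i)\in\mathbb R^r$ be the averaged parameter of group $i$. With $\theta(t)=h(\alpha(t))$, the observation and the LMS algorithm are

$$dY=[\varphi'(t)\theta(t)+e(t)]\,dt+\sigma\,dw,\tag{1}$$

$$d\Theta=\mu\varphi(t)[dY-\varphi'(t)\Theta\,dt].\tag{2}$$

The limit system of [1] is the case $\sigma=0$. The white-noise model is the case $e\equiv0$, $\sigma>0$. Time runs over $\mathbb R$. Put $M(t)=\varphi(t)\varphi'(t)$ and assume the following.

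A0) The chain $\alpha(\cdot)$ is stationary and irreducible on $\{1,\dots,l\}$, with generator $Q=(q_{ij})$ and invariant law $(\pi_i)$. The function $h$ is not constant.

A1) The process $(\varphi(\cdot),e(\cdot))$ is measurable, stationary, and bounded, with $|\varphi(t)|^2\le B$. This process, the chain, and the standard Brownian motion $w(\cdot)$ are independent.

A2) For some $T_0,c_0>0$, we have $E[\int_0^{T_0}M(t)dt\mid\varphi(s),s\le0]\ge c_0I$.

Write $A=EM(t)$, let $\lambda>0$ be its least eigenvalue, and set

$$\kappa=B/\lambda,\qquad N=\tfrac12\sigma^2\operatorname{tr}A.$$

Let $\Theta_\mu$ be the stationary solution of (2). The cost is

$$J(\mu)=E[\varphi'(t)(\theta(t)-\Theta_\mu(t))+e(t)]^2.\tag{3}$$

When $e\equiv0$, this is the excess mean-square error. If also $\varphi\equiv1$, it equals $E|\theta-\Theta_\mu|^2$.

The adaptation rule is $d\mu=\beta\varphi'(\partial\Theta)[dY-\varphi'\Theta\,dt]$, truncated to $[\mu_-,\mu_+]\subset(0,\infty)$. In [1], the derivative is approximated by a central difference. At a frozen step size, the mean drift of the rule is $-\beta\,\partial J/2$. Our object of study is the resulting mean ODE

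$$\dot\mu=-\tfrac12\,\partial J(\mu),\qquad\text{projected onto }[\mu_-,\mu_+].\tag{4}$$

For $\sigma=0$, this is the ODE of [1, Sec. V-B]. Its equilibria are the zeros of $\partial J$, the point $\mu_-$ if $\partial J(\mu_-)\ge0$, and the point $\mu_+$ if $\partial J(\mu_+)\le0$. The *loss* of a step size $\mu$ is

$$J(\mu)\Big/\min_{\mu_-\le\nu\le\mu_+}J(\nu).$$

*Remark 2.1:* The mixing condition of [1], applied at times $0$ and $T_0$, implies A2) for large $T_0$. All our examples satisfy that stronger condition. Every pair $(Q,h)$ is the limit of a two-time-scale model, as one sees by taking the product of $\alpha(\cdot)$ with an independent fast chain. Rescaling time rescales the step sizes and preserves the loss, so requiring $\mu_+$ to be small would not change the results.

## III. THE COST OF A STEP SIZE

### A. Preliminary Results

Let $F(\mu)=F_h(\mu)$ be the cost when both noises vanish.

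*Lemma 3.1:* Under A0)–A2), equation (2) has a unique stationary solution for each $\mu>0$. There are finite measures $S_h,S_e$ on $[0,\infty]$, independent of $\mu$, such that

$$F(\mu)=\int\frac{\omega^2\,S_h(d\omega)}{\omega^2+\mu^2},\qquad J(\mu)=F(\mu)+\int\frac{\omega^2\,S_e(d\omega)}{\omega^2+\mu^2}+N\mu.\tag{5}$$

The integrands equal $1$ at $\omega=\infty$, and $S_e=0$ if $e\equiv0$.

It follows that $J$ is real analytic, that $F(\mu)$ and $|\partial F(\mu)|/\mu$ are nonincreasing, and that $\mu^2F(\mu)$ is nondecreasing.

We next relate the slope of $F$ to the chain. A *field* is a function $g(t,i)\in\mathbb R^r$ that depends in a stationary way on the path of $\varphi$. Nonrandom functions of $i$ are special cases. Suppressing $t$, define

$$\langle g,z\rangle=E\sum_i\pi_ig'(i)z(i),\qquad \mathcal E(g,z)=\tfrac12E\sum_{i\ne j}\pi_iq_{ij}[g(j)-g(i)]'[z(j)-z(i)].$$

Write $\|g\|^2=\langle g,g\rangle$, $\mathcal E(g)=\mathcal E(g,g)$, $L=-Q$, and $\mathcal L=-d/dt+L$. For square-integrable fields with square-integrable time derivatives, stationarity gives

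$$\langle\mathcal Lg,z\rangle+\langle g,\mathcal Lz\rangle=2\mathcal E(g,z).\tag{6}$$

Let $\Phi_\mu(t,s)$ be the transition matrix of $\dot x=-\mu M(t)x$, and put

$$f(t,i)=\int_t^\infty\Phi_\mu'(s,t)M(s)\,(e^{(s-t)Q}h)(i)\,ds.\tag{7}$$

Let $f^*$ be the corresponding field for the time-reversed signals.

*Lemma 3.2:* Under A0)–A2), we have $\mathcal Lf=M(h-\mu f)$ and

$$F(\mu)=\langle h,M(h-\mu f)\rangle=\langle h,Lf\rangle=\|\varphi'(h-\mu f)\|^2+\mu\mathcal E(f),\tag{8}$$

$$\mathcal E(f)+\mathcal E(f^*)\le2|\partial F(\mu)|.\tag{9}$$

In particular, if $M\equiv1$, then $f=(\mu+L)^{-1}h$ and $F(\mu)=\langle h,L(\mu+L)^{-1}h\rangle$.

### B. Bounded Noise

*Theorem 3.3:* Assume A0)–A2). Then $\partial F<0$ on $(0,\infty)$. If $\sigma=0$, every solution of (4) reaches $\mu_+$ in finite time and stays there.

*Remark 3.4:* With bounded noise, a larger step size lowers the residual even when it does so by fitting the noise. For instance, let $\varphi\equiv1$, and let $e$ be a telegraph signal with values $\pm1$ and covariance $e^{-a|t|}$. Then

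$$E|\theta-\Theta_\mu|^2=F(\mu)+\mu/(\mu+a).$$

Scale $h$ toward zero and then let $a\to\infty$. The ratio of the tracking errors at $\mu_+$ and $\mu_-$ tends to $\mu_+/\mu_-$, yet (4) selects $\mu_+$.

### C. Starting From the Largest Step Size

*Theorem 3.5:* Assume A0)–A2). If $\partial J(\mu)\le0$, then

$$J(\mu)\le\tfrac98J(\nu)\qquad\text{for all }0<\nu\le\mu.\tag{10}$$

The solution of (4) that starts at $\mu_+$ converges to an equilibrium with loss at most $9/8$. This constant cannot be lowered, even for $\varphi\equiv1$ and $e\equiv0$.

## IV. WORST-CASE LOSS OF AN EQUILIBRIUM

From now on, $e\equiv0$ and $\sigma>0$. Let $\rho(l,\kappa)$ be the supremum of the loss over all equilibria of (4), all truncation intervals, and all models satisfying A0)–A2) with at most $l$ states and $B/\lambda\le\kappa$.

*Theorem 4.1:* For all $l\ge2$ and $\kappa\ge1$,

$$\tfrac1{160}(l^2\kappa)^{1/3}\le\rho(l,\kappa)\le14\,(l^2\kappa)^{1/3}.$$

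Since $r\lambda\le\operatorname{tr}A\le B$, the case $\kappa=1$ forces $r=1$ and $M\equiv B$. Up to scaling and a known sign, this is the hidden Markov model $\varphi\equiv1$.

*Theorem 4.2:* As $l\to\infty$,

$$\rho(l,1)=(1+o(1))\left(\frac{l}{2\pi}\right)^{2/3}.$$

The bad equilibria of Section V are asymptotically stable and lie at $\mu_-$. One additional state moves them into the interior, so truncation is not their cause.

*Proposition 4.3:* For $l\ge3$, the lower bounds in Theorems 4.1 and 4.2, with $l-1$ in place of $l$, hold for the supremum over strict local minima of $J$ in $(\mu_-,\mu_+)$.

The upper bounds say that $F$ cannot be almost flat at one step size and then fall steeply at a larger one. The spectral formula (5) alone permits such behavior. The number of states enters through the following lemmas.

*Lemma 4.4:* Let $b>0$ and $\chi=b(b+L)^{-1}$. For nonrandom $g,z$,

$$\langle g,L\chi g\rangle=b\|g-\chi g\|^2+\mathcal E(\chi g)\le(l-1)\mathcal E(g),\tag{11}$$

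$$|\langle\chi g,L\chi z\rangle|\le5l\sqrt{\mathcal E(g)\mathcal E(z)}.\tag{12}$$

By averaging over $\varphi$, (11) also holds for fields.

*Lemma 4.5:* Under A0)–A2), for $0<\mu\le\nu$,

$$F(\mu)-F(\nu)\le44\,l\sqrt\kappa\;\nu\,|\partial F(\mu)|.\tag{13}$$

The sharp constant requires a finer estimate. Its factor $l/2$ reflects that the rises and falls of a function of the chain must share the $l$ states.

*Lemma 4.6:* Let $f$ be a real function of the state. There is a constant $K$, independent of $T$, such that

$$E\sum_n[f(\alpha(\tau_{n+1}))-f(\alpha(\tau_n))]^2\le\big(\sqrt{l/2}+1\big)^2\,(2T\mathcal E(f)+K)$$

for all stopping times $0\le\tau_0\le\tau_1\le\cdots\le T$ of the chain.

*Remark 4.7:* If the chain is reversible, the spectral theorem gives (11) and (12) with $l$ replaced by $2$. The proof of Theorem 4.1 then bounds the loss by $23\kappa^{1/3}$ for any number of states. Two-state chains attain this order. If also $\kappa=1$, then $F$ is a positive combination of functions $a/(a+\mu)$ with $a>0$. Thus $J$ is convex, and every equilibrium is optimal.

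## V. EXAMPLES

### A. A Cycle and a Rotating Regressor

We prove the lower bound of Theorem 4.1. Put $a=\sin(\pi/l)$ and $c=\cos(\pi/l)$. Let the chain jump from $j$ to $j+1$ modulo $l$ at rate $1/(2a)$.

Suppose first that $\kappa\ge4$, and put $\delta=\sqrt{2/(\kappa-2)}\le\min(1,2/\sqrt\kappa)$. Let $\psi$ be a stationary Brownian motion on the circle, independent of the chain, with drift $1/\delta$ and variance $2a$ per unit time. Define

$$\varphi=(1,\ \delta\cos\psi,\ \delta\sin\psi)',\qquad h(j)=(0,\ \cos(2\pi j/l),\ -\sin(2\pi j/l))'.$$

Then $B=1+\delta^2$ and $\lambda=\delta^2/2$, so $B/\lambda=\kappa$. The entries of $M-A$ are zero-mean trigonometric polynomials in $\psi$. Their conditional means decay exponentially, which gives the mixing condition of [1].

The functions $\zeta_n=\exp(\mathbf i(n\psi+2\pi\alpha/l))$ are eigenfunctions of the generator of $(\psi,\alpha)$, with eigenvalues $-p_n$, where

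$$p_n=(1+n^2)a-\mathbf i(c+n/\delta).$$

Consider the noise-free algorithm, with input $y=\varphi'\theta=\delta\operatorname{Re}\zeta_1$ and residual $R=y-\varphi'\Theta$. Stationarity of $|\Theta|^2$ gives $F=ER^2=E[yR]$. Stationarity of $\zeta_n\Theta$ gives $p_nE[\zeta_n\Theta]=\mu E[\zeta_n\varphi R]$. In terms of the components of $\Theta$,

$$\zeta_1\varphi'\Theta=\zeta_1\Theta_1+\tfrac\delta2\zeta_0(\Theta_2+\mathbf i\Theta_3)+\tfrac\delta2\zeta_2(\Theta_2-\mathbf i\Theta_3).$$

Hence $E[\zeta_1\varphi'\Theta]=\mu kE[\zeta_1R]$, where

$$k=\frac1{p_1}+\frac{\delta^2}2\Big(\frac1{p_0}+\frac1{p_2}\Big).$$

Since $E[\zeta_1y]=\delta/2$, we obtain $F(0+)=\delta^2/2$ and

$$\frac{F(\mu)}{F(0+)}=\operatorname{Re}\frac1{1+\mu k}=\frac{1+\gamma x}{1+2\gamma x+x^2},\qquad x=\mu|k|,\quad\gamma=\frac{\operatorname{Re}k}{|k|}\in(0,1].\tag{14}$$

Now $\operatorname{Re}k\le2a\delta^2+\frac12\delta^2(a+\frac54a\delta^2)\le4a\delta^2$. All three $1/p_n$ have nonnegative imaginary part, and $\operatorname{Im}(1/p_1)\ge\delta/10$ because $1\le c+1/\delta\le2/\delta$. Therefore

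$$\gamma\le\frac{80\pi}{l\sqrt\kappa}.\tag{15}$$

For $\kappa<4$, take $\varphi\equiv1$ and $h(j)=\cos(2\pi j/l)$ instead. By (8), formula (14) holds with $k=1/p_0$. Thus $|k|=1$ and $\gamma=a$, and (15) holds again.

In either case, choose $\sigma$ so that $N=2\gamma|k|F(0+)$. Then $\partial J(0+)>0$, so every sufficiently small $\mu_-$ is an asymptotically stable equilibrium. At $\nu=\gamma^{-1/3}/|k|$, (14) gives

$$J(\nu)/F(0+)\le\gamma^{2/3}+\gamma^{4/3}+2\gamma^{2/3}\le4\gamma^{2/3}.$$

Take $\mu_+\ge\nu$ and let $\mu_-\to0$. This yields $\rho(l,\kappa)\ge\gamma^{-2/3}/4$. The lower bound follows from (15) and $(80\pi)^{2/3}<40$.

### B. An Asymptotically Extremal Hidden Markov Model

We prove the lower bound of Theorem 4.2. Let $\varphi\equiv1$. Define a $C^1$ function of period one by

$$H(t)=1-\cos4\pi t\ \text{ on }[0,\tfrac12],\qquad H(t)=-(1-\cos4\pi t)\ \text{ on }[\tfrac12,1].$$

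Over one period, $\int H=0$, $\int|H|=1$, $\int H^2=3/2$, and $\int\dot H^2=8\pi^2$.

Fix $\eta>0$, and put $g=(|H|+\eta)/(1+\eta)$. Define $t_j$ by $\int_0^{t_j}g=j/l$. Let the chain jump from $j$ to $j+1$ modulo $l$ at rate $1/(t_{j+1}-t_j)$, so that $\pi_j=t_{j+1}-t_j$. Set $h(j)=H(t_j)-\sum_i\pi_iH(t_i)$. As $l\to\infty$, Riemann sums give

$$F(0+)=\|h\|^2\to\tfrac32,\qquad\|Lh\|^2\to8\pi^2,\qquad\mathcal E(h)=O(1/l).$$

The increments of $L^{-1}h$ along the cycle are $-\pi_jh(j)$. Hence

$$|\partial F(0+)|=\mathcal E(L^{-1}h)=\tfrac12\sum_j\pi_j^2h(j)^2=\frac{1+o(1)}{2l}\int\frac{H^2}g\le\frac{1+\eta+o(1)}{2l}.$$

With $N=(1+2\eta)/(2l)$, we therefore have $\partial J(0+)>0$ for large $l$.

The noise-free residual at step size $\nu$ is $\int_{-\infty}^0e^{\nu t}\,dh(\alpha(t))$. Separating the drift and martingale parts gives

$$\sqrt{F(\nu)}\le\|Lh\|/\nu+\sqrt{\mathcal E(h)/\nu}.$$

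At $\nu=(16\pi^2/N)^{1/3}$, the second term is negligible, and

$$J(\nu)\le(1+o(1))(8\pi^2\nu^{-2}+N\nu)=(3+o(1))(2\pi^2N^2)^{1/3}.$$

Letting $\mu_-\to0$ as before,

$$\rho(l,1)\ge\frac{F(0+)}{J(\nu)}\ge(1-o(1))\left(\frac{l}{2\pi(1+2\eta)}\right)^{2/3}.$$

Since $\eta$ is arbitrary, the lower bound follows.

### C. The Sampled Algorithm

The first example also applies in the discrete-time setting of [4]. Sample its three-dimensional model at times $n\Delta$, adding independent bounded errors of mean zero and variance $\sigma^2/\Delta$. Use the recursion

$$\Theta_{n+1}=\Theta_n+\mu\Delta\varphi_nR_n,\qquad R_n=y_n-\varphi_n'\Theta_n.$$

For $\mu\Delta B<1$, conditional excitation makes this recursion exponentially stable [15].

Stationarity of $|\Theta_n|^2$ gives $E[y_nR_n]=(1-\mu\Delta B/2)ER_n^2$. The calculation preceding (14) applies with each $p_j$ replaced by $(e^{p_j\Delta}-1)/\Delta$. Let $k_\Delta$ be the resulting value of $k$. Then

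$$ER_n^2-\frac{\sigma^2}\Delta=\frac{\frac12\delta^2\operatorname{Re}(1+\mu k_\Delta)^{-1}+N\mu}{1-\mu\Delta B/2}.$$

As $\Delta\to0$, this function and its derivative converge to $J$ and $\partial J$ uniformly on $[\mu_-,\mu_+]$. The stable equilibrium therefore persists, and its loss converges to the continuous-time loss.

## VI. FURTHER DISCUSSIONS

The mean ODE of [1] does not in general find the best step size for tracking. With white noise and an arbitrary initial value, the best possible guarantee has order $(l^2\kappa)^{1/3}$. A loss above $9/8$ occurs only at a step size that is too small, which is why starting at $\mu_+$ helps. The upper bounds also apply to the unaveraged two-time-scale chain, when it is stationary and irreducible, with $l$ replaced by its total number of states.

All results concern the mean ODE. We have not estimated the time that the stochastic algorithm with a fixed gain $\beta$ takes to leave a bad equilibrium. The sharp asymptotic constant for $\kappa>1$ also remains open.

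## APPENDIX

*Proof of Lemma 3.1:* We proceed in three steps.

*Step 1: Stability.* This is the standard excitation argument; compare [15]. Let $x(t)=\Phi_\mu(t,0)x$ and $I_0=\int_0^{T_0}(\varphi'(t)x(t))^2dt$. Then

$$|x|^2-|x(T_0)|^2=2\mu I_0,\qquad |x(t)-x|\le\mu\sqrt{BT_0I_0}\quad(0\le t\le T_0).$$

Thus $\int_0^{T_0}(\varphi'(t)x)^2dt\le(1+\mu BT_0)^2I_0$. By A2),

$$E[|x(T_0)|^2\mid\varphi(s),s\le0]\le\Big(1-\frac{2\mu c_0}{(1+\mu BT_0)^2}\Big)|x|^2.$$

Iterate this bound and use $|\Phi_\mu(t,s)|\le1$ for $t\ge s$. Every moment of $|\Phi_\mu(t,s)|$ then decays exponentially in $t-s$. Variation of constants gives existence and uniqueness of the stationary solution.

*Step 2: Residual operators.* Identify each random variable determined by $(\alpha,\varphi,e)$ with the stationary process formed by its time shifts. For a scalar $x$ with finite moments of all orders, define

$$\Theta^x_\mu(t)=\mu\int_{-\infty}^t\Phi_\mu(t,s)\varphi(s)x(s)ds,\qquad\Theta^x_{-\mu}(t)=\mu\int_t^\infty\Phi'_\mu(s,t)\varphi(s)x(s)ds.$$

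These processes also have all moments. For real $a\ne0$, put $R_ax=x-\varphi'\Theta_a^x$, so that $\dot\Theta_a^x=a\varphi R_ax$. Stationarity of $(\Theta_a^x)'\Theta_b^z$ gives, in the $L^2$ inner product,

$$a\langle R_ax,z-R_bz\rangle+b\langle x-R_ax,R_bz\rangle=0.\tag{16}$$

Taking $a=b$ and $x=z$ yields $\|R_ax\|^2=\langle R_ax,x\rangle$. Hence $R_a$ extends to a contraction of $L^2$. Taking $b=-a$ yields $R_a^*=R_{-a}$.

The choices $a=b=\pm1$ now show that $2R_1-I$ is unitary. On the complexified space, the spectral theorem gives a projection-valued measure $P$ on $\mathbb R\cup\{\infty\}$ with $R_1=\int\mathbf i\omega(\mathbf i\omega+1)^{-1}P(d\omega)$.

Taking $b=-1$ in (16) gives $[aI-(a-1)R_1]R_a=R_1$. The bracket has symbol $(\mathbf i\omega+a)/(\mathbf i\omega+1)$ and is invertible. Therefore

$$R_a=\int\frac{\mathbf i\omega}{\mathbf i\omega+a}\,P(d\omega)\qquad(a\ne0).\tag{17}$$

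*Step 3: The cost.* Put $y=\varphi'\theta$. The response to the white noise is $V(t)=\mu\sigma\int_{-\infty}^t\Phi_\mu(t,s)\varphi(s)dw(s)$. It has mean zero given $(\alpha,\varphi,e)$. Itô's formula for $|V|^2$ gives $2\mu E(\varphi'V)^2=\mu^2\sigma^2\operatorname{tr}A$.

A constant parameter has zero stationary residual, so $E[R_\mu y\mid\varphi,e]=R_\mu(\varphi'E\theta)=0$. Consequently,

$$J(\mu)=\|R_\mu y\|^2+\|R_\mu e\|^2+N\mu.$$

Now (17) gives (5). □

*Proof of Lemma 3.2:* Differentiating (7) gives $\mathcal Lf=M(h-\mu f)$. Let $\mathcal G$ be generated by $\alpha(0)$ and the whole path of $\varphi$. At time zero,

$$E[R_{-\mu}y\mid\mathcal G]=\varphi'(h-\mu f)(\alpha(0)).$$

Since $F=\|R_{-\mu}y\|^2=\langle y,R_{-\mu}y\rangle$, the first equality in (8) follows. The second uses $E\dot f=0$. The third uses $\langle f,\mathcal Lf\rangle=\mathcal E(f)$.

By the last expression in (8), the conditional variance of $R_{-\mu}y$ given $\mathcal G$ has mean $\mu\mathcal E(f)$. By time reversal, that of $R_\mu y$ has mean $\mu\mathcal E(f^*)$. The Markov property makes these two variables conditionally independent. Using (17),

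$$2\mu|\partial F(\mu)|=\|R_\mu y-R_{-\mu}y\|^2\ge\mu\mathcal E(f)+\mu\mathcal E(f^*).\qquad\square$$

*Proof of Theorem 3.3:* If $\partial F(\mu)=0$, then (9) and irreducibility show that $f(t,i)$ does not depend on $i$. The equation for $f$ then gives $M[h(i)-h(j)]=0$ for all $i,j$. Taking expectations contradicts A0), since $A>0$.

If $\sigma=0$, then (5) gives $\partial J\le\partial F<0$. By continuity, $-\partial J$ has a positive minimum on $[\mu_-,\mu_+]$. □

*Proof of Theorem 3.5:* Write $J(t)=G(t)+Nt$, where $G$ is given by the measure $S=S_h+S_e$ in (5). The hypothesis is $0\le N\le|\partial G(\mu)|$. Both sides of (10) are affine in $N$, and (10) holds at $N=0$. It therefore suffices to take $N=|\partial G(\mu)|$.

Both sides are now linear in $S$, so it suffices to consider a unit mass. Masses at $0$ and $\infty$ are trivial. Otherwise, scale the mass to $\omega=1$. The cost becomes

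$$j(t)=(1+t^2)^{-1}+t\,u(\mu),\qquad u(t)=2t(1+t^2)^{-2}.$$

Its derivative is $u(\mu)-u(t)$. Since $u$ increases from zero and then decreases, $j$ first increases and then possibly decreases on $[0,\mu]$. Thus $j(\nu)\ge\min(1,j(\mu))$. Moreover,

$$\frac98-j(\mu)=\frac98-\frac{1+3\mu^2}{(1+\mu^2)^2}=\frac{(3\mu^2-1)^2}{8(1+\mu^2)^2}\ge0.$$

This proves (10).

The solution of (4) from $\mu_+$ is nonincreasing and converges to an equilibrium $\mu_\infty$. The cost does not increase along it, so $J(\mu_\infty)\le J(\nu)$ on $[\mu_\infty,\mu_+]$. If $\mu_\infty>\mu_-$, then $\partial J(\mu_\infty)\le0$, and (10) covers the remaining $\nu$.

For sharpness, use the scalar model of Section V-A. As $l\to\infty$, (14) converges to $(1+\mu^2)^{-1}$ in $C^2[0,1]$. Fix $m\in(3^{-1/2},1)$, and take $\mu_+=1$ and $N=|\partial F(m)|$. For large $l$, $J$ is strictly convex on $[m,1]$, so $\mu_\infty=m$. As $l\to\infty$ and $\mu_-\to0$,

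$$J(m)/J(\mu_-)\to(1+3m^2)/(1+m^2)^2.$$

This tends to $9/8$ as $m\downarrow3^{-1/2}$. □

*Proof of Lemma 4.4:* The identity in (11) follows from $L\chi=b(I-\chi)$.

Run the stationary chain until an independent exponential time $\tau$ of rate $b$. Write $\nabla g$ for the increment of $g$ at a jump. For sums over the jumps in $(0,\tau]$,

$$E\sum|\nabla g|^2=2\mathcal E(g)/b.$$

Erase loops in the order in which they close. This partitions the jumps into simple cycles of at most $l$ steps and one path from $\alpha(0)$ to $\alpha(\tau)$ of at most $l-1$ steps. Cauchy–Schwarz along that path gives

$$\langle g,L\chi g\rangle=\tfrac b2E|g(\alpha(\tau))-g(\alpha(0))|^2\le(l-1)\mathcal E(g).$$

Next,

$$\langle g,L\chi z\rangle-\langle g,Lz\rangle=bE\sum[g(\alpha(t-))-g(\alpha(0))]'\nabla z.$$

On a cycle, the increments $\nabla z$ sum to zero, so $\alpha(0)$ may be replaced by a state of that cycle. Each cycle, and also the remaining path, thus contributes to the sum at most

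$$\Big(\sum|\nabla g|\Big)\Big(\sum|\nabla z|\Big)\le l\Big(\sum|\nabla g|^2\sum|\nabla z|^2\Big)^{1/2}$$

in absolute value, with sums over that piece. Put $C=l\sqrt{\mathcal E(g)\mathcal E(z)}$. Cauchy–Schwarz over the pieces and the expectation yields

$$|\langle g,L\chi z\rangle-\langle g,Lz\rangle|\le2C.$$

Letting $b\to0$ shows that $|\langle g,Lz\rangle|\le2C$. Hence $|\langle g,L\chi z\rangle|\le4C$ for every $b$. Finally,

$$\langle\chi g,L\chi z\rangle=\langle g,L\chi z\rangle-b\langle g-\chi g,z-\chi z\rangle,$$

and (11) bounds the last term by $C$. □

*Proof of Lemma 4.5:* By (5), $D(h)^2=F_h(\mu)-F_h(\nu)$ is a nonnegative quadratic form in $h$. Thus $D$ is a seminorm. We derive two bounds for it and apply them to the fast and slow parts of $h$.

*Step 1: The bound for the fast part.* Let $f_\nu$ be the field (7) at step size $\nu$. Put

$$u=f-f_\nu,\qquad\xi=\nu f_\nu-\mu f=(\nu-\mu)f-\nu u.$$

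Then $\mathcal Lu=M\xi$, and hence

$$\nu\mathcal E(u)=(\nu-\mu)\langle f,M\xi\rangle-\|\varphi'\xi\|^2.$$

By (8) and (6),

$$\begin{aligned}D(h)^2&=\langle h,M\xi\rangle=\mu\langle f,M\xi\rangle+\langle\mathcal Lf,\xi\rangle\\&=(\nu+\mu)\langle f,M\xi\rangle+(\nu-\mu)\mathcal E(f)-2\nu\mathcal E(f,u).\end{aligned}$$

Using $-2\mathcal E(f,u)\le\mathcal E(f)+\mathcal E(u)$, we obtain

$$D(h)^2\le2\nu\langle f,M\xi\rangle-\|\varphi'\xi\|^2+2\nu\mathcal E(f)\le\nu^2B\|f\|^2+2\nu\mathcal E(f).\tag{18}$$

*Step 2: The bound for the slow part.* Define the nonrandom functions

$$z(i)=A^{-1/2}Ef(i),\qquad g(i)=A^{-1/2}E[Mf(i)].$$

Averaging the equation for $f$ gives $A^{1/2}h=Lz+\mu g$. By (8),

$$D(h)^2\le F_h(\mu)=\|Lz\|^2+\mu\langle g,Lz\rangle.\tag{19}$$

Jensen's inequality gives $\mathcal E(z)\le\mathcal E(f)/\lambda$. For any scalar random variable $x$, Cauchy–Schwarz gives $|A^{-1/2}E[\varphi x]|^2\le Ex^2$. Taking $x=\varphi'[f(j)-f(i)]$ shows that $\mathcal E(g)\le B\mathcal E(f)$.

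*Step 3: The splitting.* Use Lemma 4.4 with $b=\nu\sqrt{B\lambda}$. The operator $\chi$ acts only on the state and commutes with $Q$. Replacing $h$ by $\chi h$ therefore replaces $f,z,g$ by $\chi f,\chi z,\chi g$. By (11), $\|L\chi z\|^2\le bl\,\mathcal E(z)$. Thus (19) and (12) give

$$D(\chi h)^2\le(bl/\lambda+5l\mu\sqrt\kappa)\,\mathcal E(f)\le6l\sqrt\kappa\,\nu\mathcal E(f).$$

Also by (11), $\|f-\chi f\|^2\le l\mathcal E(f)/b$ and $\mathcal E(f-\chi f)\le2l\mathcal E(f)$. Thus (18) gives

$$D(h-\chi h)^2\le(\nu^2Bl/b+4l\nu)\,\mathcal E(f)\le5l\sqrt\kappa\,\nu\mathcal E(f).$$

Since $(\sqrt6+\sqrt5)^2<22$, the triangle inequality and (9) prove (13). □

*Proof of Theorem 4.1:* The lower bound was proved in Section V-A. Let $\mu$ be an equilibrium, and let $\nu$ minimize $J$ on the interval. If $\nu<\mu$, then $\partial J(\mu)\le0$ and (10) applies.

If $\nu>\mu$, then $|\partial F(\mu)|\le N$. Put $\Lambda=44l\sqrt\kappa$. For every $t>0$,

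$$F(\mu)\le F(t)+\Lambda Nt.$$

This follows from (13) when $t\ge\mu$, and from monotonicity otherwise. Take $t=\Lambda^{-1/3}\nu$. Since $t^2F(t)\le\nu^2F(\nu)$, we get $F(\mu)\le\Lambda^{2/3}J(\nu)$. Also $N\mu\le J(\nu)$. The loss is therefore at most $1+\Lambda^{2/3}\le14(l^2\kappa)^{1/3}$. □

*Proof of Lemma 4.6:* Label the states so that $f_1\le\cdots\le f_l$, where $f_k=f(k)$. Put $\delta_k=f_{k+1}-f_k$, with $\delta_0=\delta_l=0$. Choose signs $s_k\in\{-1,1\}$ such that $s_kQf(k)\le0$. Set $d(i,i)=0$, and for $i<j$ define

$$\begin{aligned}d(i,j)&=\sum_{i\le k<j}\delta_k^2+\sum_{i<k<j}(1+s_k)\delta_{k-1}\delta_k,\\ d(j,i)&=\sum_{i\le k<j}\delta_k^2+\sum_{i<k<j}(1-s_k)\delta_{k-1}\delta_k.\end{aligned}$$

Both quantities lie between $0$ and $(f_j-f_i)^2$.

*Step 1: A drift bound.* We claim that, for all $i,k$,

$$[Qd(i,\cdot)](k)\le\Gamma(k):=\sum_{j\ne k}q_{kj}(f_j-f_k)^2.\tag{20}$$

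This is immediate for $k=i$. For $k>i$, put $p=(1+s_k)\delta_{k-1}$. Since $pQf(k)\le0$, it suffices to show that

$$d(i,j)-d(i,k)\le(f_j-f_k)^2+p(f_j-f_k).\tag{21}$$

If $j>k$, the left side equals $d(k,j)+p\delta_k$, and (21) follows. If $j<k$, then $p\le2\delta_{k-1}$ shows that the right side is at least $(f_{k-1}-f_j)^2-\delta_{k-1}^2$. The left side is at most $-\delta_{k-1}^2$ for $i\le j<k$, and at most $(f_i-f_j)^2-\delta_{k-1}^2$ for $j<i$. This proves (21). The case $k<i$ follows by reversing the labels and changing the signs of $f$ and the $s_k$.

Write $X_n=\alpha(\tau_n)$. Dynkin's formula between consecutive stopping times gives

$$E\sum_nd(X_n,X_{n+1})\le E\int_0^T\Gamma(\alpha(t))dt=2T\mathcal E(f).\tag{22}$$

*Step 2: Balancing the two directions.* Put $c_k=s_k\delta_{k-1}\delta_k/(\delta_{k-1}^2+\delta_k^2)$, with $0/0=0$. Then $|c_k|\le1/2$. Define $\Psi$ by $\Psi(1)=0$ and $\Psi(k+1)-\Psi(k)=(c_k+c_{k+1})\delta_k^2$. For $i<j$,

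$$\Psi(j)-\Psi(i)=\sum_{i<k<j}s_k\delta_{k-1}\delta_k+c_i\delta_i^2+c_j\delta_{j-1}^2.$$

Let $\tilde d(x,y)=d(x,y)-\Psi(y)+\Psi(x)$. Both $\tilde d(i,j)$ and $\tilde d(j,i)$ are at least

$$\sum_{i\le k<j}\delta_k^2+\sum_{i<k<j}\delta_{k-1}\delta_k-\tfrac12(\delta_i^2+\delta_{j-1}^2)=\tfrac12\sum_{i<k<j}(\delta_{k-1}+\delta_k)^2.$$

On the other hand, $2(f_j-f_i)=\sum_{i<k<j}(\delta_{k-1}+\delta_k)+\delta_i+\delta_{j-1}$. By Cauchy–Schwarz, for all states $x,y$,

$$|f_y-f_x|\le\sqrt{l/2}\,\sqrt{\tilde d(x,y)}+\sqrt{d(x,y)}.$$

The terms in $\Psi$ telescope, so (22) holds for $\tilde d$ with $K=\max\Psi-\min\Psi$ added on the right. Minkowski's inequality completes the proof. □

*Proof of Theorem 4.2:* The lower bound was proved in Section V-B. For the upper bound, scale so that $M\equiv1$. We use the sharp one-dimensional Nash inequality [14]: for $Z\in H^1(\mathbb R)\cap L^1(\mathbb R)$,

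$$\Big(\int Z^2\Big)^3\le\frac{27}{16\pi^2}\Big(\int\dot Z^2\Big)\Big(\int|Z|\Big)^4.\tag{23}$$

*Step 1: An inequality for the chain.* Let $f$ be any real function of the state, and put $v=Lf$ and $C_l=(\sqrt l+3)^2$. We show that, for every $\nu>0$,

$$\|v\|^2\le F_v(\nu)+(C_l/2\pi)^{2/3}\,[F_v(\nu)+\nu\mathcal E(f)].\tag{24}$$

Let $Z$ be the stationary solution of $\dot Z=\nu[v(\alpha)-Z]$. Then

$$EZ^2=\|v\|^2-F_v(\nu),\qquad E\dot Z^2=\nu^2F_v(\nu).$$

The process $Z$ is bounded, continuous, ergodic, and of mean zero. It therefore has zeros in every half-line almost surely. Let $\tau_0$ be its first zero in $[0,\infty)$. Let $\tau_{n+1}$ be its first zero at or after the first jump of $\alpha$ following $\tau_n$. These stopping times tend to infinity.

On $I_n=[\tau_n,\tau_{n+1}]$, the process $Z$ does not change sign and vanishes at both ends. Hence

$$a_n:=\int_{I_n}|Z|\,dt=\Big|\int_{I_n}v(\alpha(t))\,dt\Big|.$$

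The process $f(\alpha(t))+\int_0^tv(\alpha(s))ds$ is a martingale with expected quadratic variation $2t\mathcal E(f)$. Lemma 4.6, applied to $\tau_n\wedge T$, and Minkowski's inequality give

$$E\sum_{I_n\subset[0,T]}a_n^2\le\big(\sqrt{l/2}+2\big)^2(2T\mathcal E(f)+K)\le C_l\,(T\mathcal E(f)+K).$$

Apply (23) to $Z$ on each $I_n$, extended by zero. Hölder's inequality yields

$$E\sum_{I_n\subset[0,T]}\int_{I_n}Z^2\le\Big[\frac{27}{16\pi^2}\,T\nu^2F_v(\nu)\,C_l^2\,(T\mathcal E(f)+K)^2\Big]^{1/3}.$$

At most two end intervals of $[0,T]$ are omitted. The interior of each contains either no zero of $Z$ or no jump of $\alpha$. By stationarity and dominated convergence, their expected lengths are $o(T)$. Dividing by $T$ and letting $T\to\infty$,

$$(EZ^2)^3\le\frac{27C_l^2}{16\pi^2}\,F_v(\nu)\,[\nu\mathcal E(f)]^2.$$

The inequality $xy^2\le4(x+y)^3/27$ for $x,y\ge0$ now gives (24).

*Step 2: Application to an equilibrium.* As in the proof of Theorem 4.1, we need only consider $\mu<\nu$ with $|\partial F(\mu)|\le N$. Scale $h$ and $\sigma$ so that $J(\nu)=1$. In particular, $N\nu\le1$.

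For $t\ge\mu$, we have $|\partial F(t)|\le Nt/\mu$. Hence

$$J(\mu)\le1+F(\mu)-F(\nu)\le1+\nu/\mu.$$

If $\nu/\mu\le l^{3/5}$, this is $o(l^{2/3})$. Assume therefore that $\nu/\mu>l^{3/5}$.

Time reversal preserves $F$, by (17). By (9), we may reverse the chain if necessary so that $f=(\mu+L)^{-1}h$ satisfies $\mathcal E(f)\le N$. Put $v=Lf=h-\mu f$. By (8),

$$J(\mu)=\|v\|^2+\mu\mathcal E(f)+N\mu\le\|v\|^2+2.$$

Equation (11) with $b=\nu$ gives $F_f(\nu)\le l\mathcal E(f)/\nu$. Thus

$$\mu^2F_f(\nu)\le l(\mu/\nu)^2N\nu\le l^{-1/5}.$$

Since $g\mapsto\sqrt{F_g(\nu)}$ is a seminorm, $\sqrt{F_v(\nu)}\le\sqrt{F_h(\nu)}+l^{-1/10}$. Consequently,

$$F_v(\nu)+\nu\mathcal E(f)\le1+3l^{-1/10}.$$

Substitution in (24) gives $J(\mu)\le(1+o(1))(l/2\pi)^{2/3}$, uniformly over the models. □

*Proof of Proposition 4.3:* Take an example from Section V-A or V-B with $l-1$ states. It has $\sum_i\pi_ih(i)=0$, and its lower bound is a bound on $F(0+)/J(\nu)$. Choose $m\in(0,\nu)$ so small that $J$ is strictly increasing on $(0,m]$.

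Add a state $*$ with $h(*)=v$, where $v'Av/4>J(m)$. Let each old state jump to $*$ at rate $\epsilon$, and let $*$ jump to $j$ at rate $\epsilon\pi_j$. The new invariant law gives mass $\pi_j/2$ to $j$ and mass $1/2$ to $*$. Replace $N$ by $N/2$, and denote the new costs by $F^\epsilon$ and $J^\epsilon$.

For fixed $\mu>0$, equations (7) and (8) and dominated convergence give $F^\epsilon(\mu)\to F(\mu)/2$ as $\epsilon\to0$. The isolated state contributes nothing in this limit, since its parameter is constant.

For fixed $\epsilon$, subtract the mean $v/2$ from the parameter, which does not change the cost. The field (7) is then bounded uniformly in $\mu$, so (8) gives

$$F^\epsilon(0+)=F(0+)/2+v'Av/4>J(m).$$

For small $\epsilon$, it follows that $J^\epsilon(m/2)<\min\{J^\epsilon(0+),J^\epsilon(m)\}$. Thus $J^\epsilon$ has a local minimum $\mu_*\in(0,m)$, which is strict by analyticity. Choose $\mu_-<\mu_*$ and $\mu_+\ge\nu$. The loss at $\mu_*$ is at least

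$$F^\epsilon(m)/J^\epsilon(\nu)\longrightarrow F(m)/J(\nu)\qquad(\epsilon\to0).$$

Letting $m\to0$ recovers the bound $F(0+)/J(\nu)$. □

## REFERENCES

[1] G. Yin, Q. Zhang, J. B. Moore, and Y. J. Liu, "Continuous-time tracking algorithms involving two-time-scale Markov chains," *IEEE Trans. Signal Process.*, vol. 53, no. 12, 2005.

[2] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. New York: Springer-Verlag, 1990.

[3] J. M. Brossier, "Égalisation adaptative et estimation de phase: Application aux communications sous-marines," Ph.D. dissertation, Institut National Polytechnique de Grenoble, 1992.

[4] H. J. Kushner and J. Yang, "Analysis of adaptive step-size SA algorithms for parameter tracking," *IEEE Trans. Autom. Control*, vol. 40, no. 8, pp. 1403–1410, 1995.

[5] V. Krishnamurthy, G. Yin, and S. Singh, "Adaptive step-size algorithms for blind interference suppression in DS/CDMA systems," *IEEE Trans. Signal Process.*, vol. 49, no. 1, pp. 190–201, 2001.

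[6] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," arXiv:0907.1020.

[7] G. Yin and V. Krishnamurthy, "LMS algorithms for tracking slow Markov chains with applications to hidden Markov estimation and adaptive multiuser detection," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, pp. 2475–2490, 2005.

[8] Y. Jin, X. Zheng, and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995, 2026.

[9] N. R. Farnum, "Exponential smoothing: Behavior of the ex-post sum of squares near 0 and 1," *J. Forecasting*, vol. 11, pp. 47–56, 1992.

[10] N. R. Yousef and A. H. Sayed, "A unified approach to the steady-state and tracking analyses of adaptive filters," *IEEE Trans. Signal Process.*, vol. 49, no. 2, pp. 314–324, 2001.

[11] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, pp. 167–184, 1946.

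[12] P. Mathieu, "Carne–Varopoulos bounds for centered random walks," *Ann. Probab.*, vol. 34, no. 3, pp. 987–1011, 2006.

[13] J. R. Glover, "Adaptive noise canceling applied to sinusoidal interferences," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 25, no. 6, pp. 484–491, 1977.

[14] E. A. Carlen and M. Loss, "Sharp constant in Nash's inequality," *Int. Math. Res. Notices*, no. 7, pp. 213–215, 1993.

[15] L. Guo, "Stability of recursive stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 32, no. 5, pp. 1195–1225, 1994.
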